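# Beating exhaustive rounding in the bounded imbalance network flow problem with fractional supplies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study minimum cost integer flows whose total imbalance, relative to possibly fractional supplies, must stay within a budget. The problem is NP-hard, and the known exact algorithm tries all $2^\kappa$ roundings of the $\kappa$ fractional supplies. We give a deterministic exact algorithm that uses $2^{\kappa-\kappa^{1/1000}}\,\mathrm{poly}(|V|,|A|)$ arithmetic operations on any network $(V,A)$ with finite integer capacities and rational costs, supplies and budget. The saving is superpolynomial in $\kappa$, although the base of the exponential remains 2. We also show that the problem is fixed-parameter tractable in the number of distinct fractional parts of the supplies.

*Keywords:* Network flow; Fractional supplies; Bounded total imbalance; Exact exponential algorithms

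## 1. Introduction

An integer flow cannot meet a fractional supply exactly. Hochbaum, Levin and Rao [9], motivated by covariate balancing, studied two ways of accounting for the resulting imbalance. Charging for it in the objective leads to a polynomial time problem. Bounding it by a budget leads to the NP-hard problem BI-MCNF, which is our subject.

The input is a directed graph $G=(V,A)$ with finite integer capacities $u_a$, rational costs $c_a$, rational supplies $b(i)$ and a rational budget $B$. With $y_i(x)$ denoting the outflow minus the inflow at node $i$, the problem is

$$
\text{(BI-MCNF)}\qquad \min\Big\{\sum_{a\in A}c_ax_a:\ \sum_{i\in V}|b(i)-y_i(x)|\le B,\ \ 0\le x\le u,\ \ x\text{ integer}\Big\}.
$$

Suppose that $\kappa$ supplies are fractional. Theorem 3.2 of [9] solves BI-MCNF in time $2^\kappa\,\mathrm{poly}(|V|,|A|)$, with one minimum cost flow computation for each way of rounding these supplies. We know of no faster exact algorithm.

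Our main contribution is a deterministic algorithm with running time
$$2^{\kappa-\kappa^{1/1000}}\,\mathrm{poly}(|V|,|A|).$$
It does not restrict the structure of the network, the number of nodes with integer supply, or the magnitude of the data. The improvement is asymptotic, and the constant $1/1000$ is not optimized. We do not obtain a bound of the form $(2-\varepsilon)^\kappa$. As a simpler complement, we show that BI-MCNF is fixed-parameter tractable in the number of distinct fractional parts, for any $\kappa$.

The difficulty is that the cost of a rounding is not additive. It is essentially a valuated gammoid (see [11]), so the meet-in-the-middle method of Horowitz and Sahni [10] does not apply directly. Exchange properties alone cannot be expected to help: Doron-Arad, Kulik and Shachnai [7] hide a basis of prescribed weight in an $n$-element oracle matroid among $2^n/\mathrm{poly}(n)$ candidates. The determinant method [4] and the proximity method [8] for exact matroid problems depend on the magnitude of the numbers. Recent subexponential algorithms for the traveling salesperson problem allow large weights [16], but their exponent grows with the size of the whole graph.

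Our algorithm instead finds large families of flows on which the cost is additive. It does so by placing auxiliary supplies at suitable internal nodes. The idea that part of the sources should determine such nodes is inspired by Marx's important separators [13]. We also use a variant of the Sauer–Shelah lemma in the form due to Pajor [15] (see [2,5] for larger alphabets), and a covering code, as in the satisfiability algorithm of [6].

**Paper overview.** Section 2 rewrites the budget as a knapsack constraint and introduces a selection problem. Section 3 solves that problem when suitable auxiliary supplies are given, and Section 4 shows how to enumerate them. Section 5 derives the algorithms for BI-MCNF.

**Notation.** We write $\{z\}=z-\lfloor z\rfloor$, $z^+=\max(z,0)$ and $[k]=\{1,\dots,k\}$. The set of nodes with fractional supply is $K$. Costs are scaled to integers. Time counts arithmetic operations, all of which are on numbers of polynomial length.

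## 2. Roundings and the selection problem

### 2.1. The budget as a knapsack constraint

A *rounding* is a set $S\subseteq K$. Let $b^S(i)=\lfloor b(i)\rfloor+1$ for $i\in S$, and $b^S(i)=\lfloor b(i)\rfloor$ for all other nodes. Put
$$\phi(S)=\sum_{i\in K\setminus S}\{b(i)\},\qquad B'=\tfrac12\Big(B+\sum_{i\in V}b(i)\Big).$$

**Lemma 2.1.** *An integer flow $x$ has total imbalance at most $B$ if and only if there are a rounding $S$ and an integer $\Delta\ge0$ such that*
$$\sum_{i\in V}\big(b^S(i)-y_i(x)\big)^+\le\Delta,\qquad \phi(S)\le B'-\Delta. \tag{2.1}$$
*It suffices to consider $\lfloor B'\rfloor-\kappa\le\Delta\le\lfloor B'\rfloor$.*

**Proof.** Since $\sum_i y_i=0$, the budget constraint is equivalent to $\sum_i(b(i)-y_i)^+\le B'$. For $i\in K$ and integer $y_i$,
$$(b(i)-y_i)^+=\min\big\{\{b(i)\}+(\lfloor b(i)\rfloor-y_i)^+,\ (\lfloor b(i)\rfloor+1-y_i)^+\big\}.$$
Thus $\sum_i(b(i)-y_i)^+$ is the minimum over $S$ of $\phi(S)+\sum_i(b^S(i)-y_i)^+$. The last sum is an integer, so we may take $\Delta=\lfloor B'-\phi(S)\rfloor$. Finally, $0\le\phi(S)\le\kappa$. □

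For fixed $\Delta$, form a network $N_\Delta$ by adding to $G$ a node $q$ of supply zero and a *root* $r$, at which no balance is required. Add uncapacitated arcs $(i,q)$ and $(r,i)$ for all $i\in V$, and an arc $(q,r)$ of capacity $\Delta$, all of cost zero. A flow in $G$ extends to this network with supplies $b^S$ exactly when it satisfies the first inequality in (2.1).

Let $C=\sum_a|c_a|u_a$. We also add uncapacitated *artificial* arcs $(v,r)$ and $(r,v)$ of cost $2C+1$, for all $v\ne r$. Every supply vector is now feasible, and an integer flow avoids the artificial arcs exactly when its cost is at most $C$.

It therefore suffices, for each of at most $\kappa+1$ values of $\Delta$, to minimize the flow cost in $N_\Delta$ over the roundings with $\phi(S)\le B'-\Delta$. If no flow of cost at most $C$ is found, the instance is infeasible.

### 2.2. Optimal flows and potentials

A *rooted network* has integer data and a root $r$ without a balance constraint. The root is joined to every other node by uncapacitated arcs in both directions, and all uncapacitated arcs have nonnegative cost.

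Number its arcs $a=0,\dots,M-1$ and put $\tilde c_a=2^Mc_a+2^a$. No undirected cycle has signed $\tilde c$-cost zero. Hence the $\tilde c$-optimal flow is unique and integral. It is also $c$-optimal, because a cycle of negative $c$-cost has negative $\tilde c$-cost. The words "optimal flow" and "shortest path" refer to $\tilde c$.

For a tuple $X$ of nodes, let $x(X)$ be the optimal flow after one unit of supply is added for each entry of $X$. Entries equal to $r$ have no effect. This flow can be computed in strongly polynomial time [14]. Its residual network $G(X)$ is strongly connected.

A potential $p$ is *feasible* for a flow if $p(v)-p(w)\le\tilde c_a$ for every residual arc $a=(v,w)$. An arc is *tight* if equality holds. We use the following consequences of the standard optimality conditions [1].

- A flow with a feasible potential is optimal for its supplies. The potential stays feasible if the flow is changed only on tight arcs.
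- The tight arcs form an undirected forest.
- A residual path from $v$ to $w$ costs at least $p(v)-p(w)$, with equality exactly when it is tight. A tight simple residual path is thus the unique shortest simple path between its ends.

The distances to $r$ form a feasible potential, and so do the negated distances from $r$. In particular, the shortest paths to $r$ in $G(X)$ form a spanning tree, denoted $I(X)$.

### 2.3. The selection problem

We are given a rooted network, a weight budget, and disjoint *blocks* $E_1,\dots,E_k$ of $m$ *elements* each. Every element has a rational weight and is located at a node. A *selection* $T=(t_1,\dots,t_k)$ consists of one element from each block, and $x(T)$ refers to the nodes of these elements. The task is to minimize the $c$-cost of $x(T)$ over the selections whose total weight is within the budget.

Enumeration takes $m^k$ flow computations. We will replace $m^k$ by $(768k^3)^k m^{k-k/300}$. In Sections 3 and 4, "poly" is a polynomial in $k$, $m$ and the numbers of nodes and arcs.

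A tuple of nodes $W=(w_1,\dots,w_k)$ is *compatible* with $T$ if $x(W)$ and $x(T)$ have a common feasible potential and differ by at most one on every arc. They then differ only on tight arcs.

## 3. Selection with a given compatible tuple

Fix $W$. We first describe the selections compatible with $W$ by disjoint paths in $G(W)$. We then cover most of them by products on which the cost is additive.

### 3.1. Disjoint paths

Write a walk in $G(W)$ from the node of an element $e$ to $w_i$ as $(e,a_1,\dots,a_s,i)$. Call each pair of consecutive entries a *turn*. Number all possible turns $1,\dots,\rho$ and let $\Lambda=kn2^{\rho+1}$, where $n$ is the number of nodes. The *length* of the walk is
$$\Lambda^2\sum_{l=1}^s\tilde c_{a_l}+\Lambda s+\sum_{\text{its turns}}2^{\text{number of the turn}}.$$
Removing a closed subwalk decreases the length. For systems of $k$ simple paths, total lengths compare lexicographically by the three terms.

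Let $P(e,i)$ be a walk of minimum length and let $\lambda(e,i)$ be its length. These can be computed in polynomial time in the line digraph. If $P(e,i)$ and $P(e',j)$ share a residual arc, exchanging their parts after that arc gives
$$\lambda(e,j)+\lambda(e',i)\le\lambda(e,i)+\lambda(e',j). \tag{3.1}$$

**Lemma 3.1.** *If $W$ is compatible with $T$, then a unique permutation $\sigma$ minimizes $\sum_i\lambda(t_i,\sigma(i))$. The paths $P(t_i,\sigma(i))$ are arc-disjoint, and their sum is $x(T)-x(W)$.*

**Proof.** The vector $z=x(T)-x(W)$ has entries in $\{0,\pm1\}$ and is supported on the tight forest of the common potential. It therefore splits into $k$ arc-disjoint tight residual paths from $T$ to $W$, some possibly empty.

These paths attain the lower bound on cost given by the potential. So every minimum length system is tight as well. Its sum is supported on the same forest as $z$ and has the same net outflows, so it equals $z$. It uses at most $\|z\|_1$ arcs in total, hence it uses each arc of $z$ once and no other arc.

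The turns of such a system are distinct, so the third term of its length determines its set of turns. This set determines the paths and $\sigma$. □

We try all $k!$ orders of $W$, so we may assume that $\sigma$ is the identity. For $e\in E_i$ and $j\ne i$, put
$$\ell(e,j)=\lambda(e,j)-\lambda(e,i)-1/k.$$
Let $J\subseteq[k]$. A tuple $(e_i)_{i\in J}$, with $e_i\in E_i$, is *regular* if the complete digraph on $J$ with arc lengths $\ell(e_i,j)$ has no negative cycle. Restrictions of regular tuples are regular. Since $\lambda$ is integral, the uniqueness in Lemma 3.1 shows that $T$ is regular.

For a regular tuple on $J$, let $\pi_i$ be the minimum length of a path starting at $i$ in this digraph, the empty path included. The *cell* of the tuple is $\prod_{i\in J}E_i(\pi)$, where
$$E_i(\pi)=\{e\in E_i:\ \pi_i\le\ell(e,j)+\pi_j\text{ for all }j\in J\setminus\{i\}\}.$$
There are at most $m^{|J|}$ cells on $J$.

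**Lemma 3.2.** *(a) For every tuple $(e_i)$ in a cell, the paths $P(e_i,i)$ are arc-disjoint.*

*(b) A nonempty product $\prod_{i\in J}Y_i$ of regular tuples is contained in a cell.*

**Proof.** (a) Adding the inequalities for $(e_i,j)$ and $(e_j,i)$ gives $\ell(e_i,j)+\ell(e_j,i)\ge0$. So (3.1) fails for this pair.

(b) Take the union of the digraphs of all tuples in the product. A simple cycle uses at most one element of each $Y_i$, so no cycle is negative. Define $\pi$ from this union. Then $Y_i\subseteq E_i(\pi)$.

The shortest paths defining $\pi$ can be chosen to form a forest in which at most one arc leaves each $i$. Choose $e_i\in Y_i$ to be an element supplying that arc, and choose it arbitrarily if there is no such arc. The digraph of $(e_i)$ contains the forest and is contained in the union. It therefore defines the same $\pi$. □

### 3.2. Covering by cells

Let $H\subseteq[k]$ and $\mathcal F\subseteq\prod_{i\in H}E_i$. A *box* on $J\subseteq H$ is a product $\prod_{i\in J}Y_i$ with $Y_i\subseteq E_i$ and $|Y_i|=4$. It is *shattered* if it is contained in the projection $\mathcal F|_J$. The box on $J=\emptyset$ is shattered when $\mathcal F\ne\emptyset$.

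**Lemma 3.3.** *For $0<\theta\le1$,*
$$\sum_{J\subseteq H}\theta^{4|J|}\cdot\#\{\text{shattered boxes on }J\}\ \ge\ (\theta/4)^{|H|}\,|\mathcal F|.$$

**Proof.** We use induction on $|H|$; the case $H=\emptyset$ is immediate. Split $\mathcal F$ into slices according to one coordinate.

Suppose that a box on the other coordinates is shattered by exactly $s\ge1$ slices. Then $\mathcal F$ shatters this box and $\binom s4$ extensions of it to the chosen coordinate. Moreover,
$$1+\theta^4\binom s4\ge\frac{\theta s}{4}.$$
This is clear if $\theta s\le4$, and otherwise it follows from $\binom s4\ge(s/4)^4$. Hence the sum for $\mathcal F$ is at least $\theta/4$ times the total of the sums for its slices. The induction hypothesis completes the proof. □

**Lemma 3.4.** *Suppose we are given $W$, a set $U\subseteq[k]$, and elements $t_i\in E_i$ for $i\notin U$. In time $k!\,8^k m^{49|U|/50}\,\mathrm{poly}$ we can generate selections within the budget, each with a feasible flow, so that the following holds. If a selection $T$ is within the budget, extends the given elements and is compatible with $W$, then some generated flow has $c$-cost at most that of $x(T)$.*

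**Proof.** We do the following for each order of $W$. Choose $H\subseteq U$ of size $h=\lfloor2|U|/5\rfloor$, and put $\Gamma=m^{h/20}$.

Start with the family $\mathcal F$ of all regular tuples on $H$. Scan once through the cells on all nonempty sets $J\subseteq H$. If a cell contains at least $\Gamma m^{|J|/2}$ members of the current projection $\mathcal F|_J$, *accept* it and delete from $\mathcal F$ all tuples that project into it. The scan takes $2^hm^{2h}\,\mathrm{poly}$ time. For each $J$, at most $m^{|J|/2}/\Gamma$ cells are accepted.

*Accepted cells.* For an accepted cell on $J$, try all $m^{|U|-|J|}$ choices for the blocks in $U\setminus J$. Discard a choice unless the paths of the elements in the blocks outside $J$ are arc-disjoint. Remove from each $E_i(\pi)$ the elements whose paths share an arc with these paths.

By Lemma 3.2(a), every remaining tuple of the cell gives $k$ arc-disjoint residual paths. Adding them to $x(W)$ gives a feasible flow for the corresponding selection. The weight and the $c$-cost are now both additive over the blocks in $J$.

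We find the cheapest tuple within the budget as in [10]. List the choices for each half of $J$, sort one list by weight, and query its prefix minima of cost from the other list. This takes $m^{\lceil|J|/2\rceil}\,\mathrm{poly}$ time. All accepted cells together take $2^hm^{|U|}\Gamma^{-1}\,\mathrm{poly}$ time.

*Remaining tuples.* At the end of the scan, each cell on $J$ contains at most $\Gamma m^{|J|/2}$ members of $\mathcal F|_J$. A shattered box lies in a cell by Lemma 3.2(b). It is determined by four of its members, obtained by taking the first, second, third and fourth element of every $Y_i$. So the number of shattered boxes on $J$ is at most
$$m^{|J|}\big(\Gamma m^{|J|/2}\big)^4=\Gamma^4m^{3|J|}.$$
Lemma 3.3 with $\theta=m^{-3/4}$ gives
$$|\mathcal F|\le8^h\,\Gamma^4m^{3h/4}=8^hm^h/\Gamma.$$
We extend each remaining tuple to $U$ in all possible ways. For each resulting selection within the budget, we compute its optimal flow.

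Since $2h\le4|U|/5$ and $\Gamma\ge m^{|U|/50-1/20}$, the time bound follows.

For correctness, take the order of $W$ in which the permutation of Lemma 3.1 is the identity. Then $T|_H$ is regular. If it remains in $\mathcal F$, we compute $x(T)$ directly. Otherwise $T$ projects into an accepted cell. Its paths are arc-disjoint, so $x(T)$ is among the flows over which we minimize for that cell. □

## 4. Finding a compatible tuple

We now enumerate inputs for Lemma 3.4. The aim is to identify a tuple compatible with $T$ while guessing only part of $T$.

### 4.1. Cutting a shortest path tree into paths

Fix a selection $T$. Regard $t_1,\dots,t_k$ as *tokens* placed at their nodes, and add a dummy token $t_0$ at $r$. The paths $Q_j$ below are undirected. Each has two ends, which coincide when the path is a single node.

**Lemma 4.1.** *There are arc-disjoint paths $Q_1,\dots,Q_k$ with the following properties, where $w_j$ is an arbitrary node of $Q_j$ and $W_j=(w_1,\dots,w_j)$.*

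*(a) Each token labels exactly one end, located at the token's node, and no end has two labels. Every unlabeled end of $Q_j$ lies on a path $Q_i$ with $i<j$.*

*(b) $W_k$ is compatible with $T$.*

*(c) For each $j$, the path $Q_j$ lies in $I(W_{j-1})$, and there is a feasible potential $p_j$ for $x(W_{j-1})$ under which $Q_1,\dots,Q_j$ are tight. The path in $I(W_{j-1})$ from either end of $Q_j$ to $r$ is also tight under $p_j$, and has no arc in $Q_1,\dots,Q_{j-1}$.*

**Proof.** Let $D$ be the tree of shortest paths from $r$ to the tokens in $G(T)$. For a set $X$ of tokens, let $D(X)$ be the smallest subtree containing their nodes.

We consider two flow values on each arc of $D$: its value in $x(T)$, and its value after one unit is pushed away from $r$. An arc carrying one of these values is oriented in the direction of the push that leads to the other. Pushing a unit along an oriented path therefore reverses that path.

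We construct stages $j=k,k-1,\dots,0$. Stage $j$ consists of:

- a partition of the tokens into $k+1-j$ parts $X$ whose trees $D(X)$ are arc-disjoint;
- one node of each $D(X)$, called its *hole*;
- a flow $f_j$ with additional supply $+1$ for each token and $-1$ for each hole, in which every $D(X)$ is oriented away from its hole;
- a feasible potential for $f_j$ under which all the trees $D(X)$ are tight.

A hole can be moved to any node of its tree by pushing a unit along the tree path. This preserves the listed properties. At stage $k$ there is a single part, with hole $r$ and flow $x(T)$. The potential is the negated distance from $r$.

*From stage $j$ to stage $j-1$.* Enlarge the residual network of $f_j$ by allowing both directions of every arc of the trees $D(X)$. These arcs are tight, so no negative cycle is created. Let $p_j$ be the negated distance from $r$ in the enlarged network. It is feasible for $f_j$, and all the trees are tight under it.

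Some part has at least two tokens. Follow a shortest path from $r$ toward its tree, and stop at the first node $v$ that lies in a tree $D(X)$ with $|X|\ge2$. The resulting path $R$ uses no arc of the trees. It is thus a tight residual path for $f_j$. Move the hole of $X$ to $v$ and push a unit along $R$, which creates a second hole at $v$.

Group the tokens of $X$ by the branches of $D(X)$ at $v$, with each token located at $v$ forming its own group. There are at least two groups, because $|X|\ge2$ and every leaf carries a token. Let $X'$ be one group and let $X''=X\setminus X'$.

Let $v'$ and $v''$ be the nodes of $D(X')$ and $D(X'')$ nearest to $v$. Define $Q_j$ to be the path from $v'$ through $v$ to $v''$. Then $D(X)$ is the arc-disjoint union of $D(X')$, $Q_j$ and $D(X'')$. Move the two holes from $v$ to $v'$ and $v''$ by pushing along the two halves of $Q_j$.

This gives stage $j-1$, with potential $p_j$. In the residual network of $f_{j-1}$, there are tight directed paths from $v'$ and from $v''$ along $Q_j$ to $v$, and then along the reverse of $R$ to $r$.

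*Proof of (a).* If $X'$ is a single token, we label the end $v'$ with it. Otherwise $D(X')$ is the union of paths constructed later, which have smaller indices, and $v'$ lies on one of them. The same applies to $v''$. Every token becomes a singleton exactly once. Note also that the arcs of the trees at stage $j$ are exactly those of $Q_1,\dots,Q_j$.

*Proof of (b) and (c).* We claim that $f_j$ can be turned into $x(W_j)$ by reversing oriented arcs of $Q_1,\dots,Q_j$ only.

Take a part $X$ that is split by $Q_i$ into $X'$ and $X''$. Move its hole to $w_i$. Then push one unit from $w_i$ to each end of $Q_i$. This replaces the hole by a unit of supply at $w_i$ and holes at the two ends. The trees $D(X')$ and $D(X'')$ are oriented away from these holes, so we can continue recursively within them. In a singleton part, the hole cancels the token.

The final additional supplies are $W_j$. Only tight arcs were changed, so the flow is $x(W_j)$, as claimed.

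Applying the claim to $f_k=x(T)$ proves (b), since each arc takes one of two adjacent values. Applying it to $f_{j-1}$ keeps $p_j$ feasible and changes neither $Q_j$ nor $R$. The tight paths from $v'$ and $v''$ to $r$ are therefore shortest paths in $G(W_{j-1})$. This proves (c). □

The next lemma shows that an unlabeled end need not be guessed.

**Lemma 4.2.** *Suppose that an end $v$ of $Q_j$ lies on a subpath $P$ of $Q_i$, with $i<j$. Then $v$ can be computed from $P$ and $W_{j-1}$ in polynomial time.*

**Proof.** Let $\delta$ be the distance to $r$ in $G(W_{j-1})$, and normalize $p_j(r)=0$. Then $\delta\ge p_j$, with equality exactly at the nodes whose shortest path to $r$ is tight. Equality holds at $v$ by Lemma 4.1(c).

Since $P$ is tight, the arc costs determine $p_j$ on $P$ up to an additive constant. We can therefore compute the set of nodes of $P$ that minimize $\delta-p_j$.

The shortest path to $r$ from any node of this set lies in the tight forest. The path from $v$ to $r$ uses no arc of $P$, so the forest path from that node follows $P$ to $v$ and continues from there. Hence $v$ is the node of the set whose path to $r$ has the fewest arcs. □

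### 4.2. Enumerating the tuples

Put $g=m^{1/75}$. For a spanning tree rooted at $r$ and a block $E_i$, define *portals* as follows. Process the nodes from the leaves upward. Whenever the remaining subtree of a node contains at least $m/g$ elements of $E_i$, declare the node a portal and remove that subtree.

There are at most $g$ portals. After only the portals are deleted from the original tree, each component contains fewer than $m/g$ elements of $E_i$.

We now choose $w_1,\dots,w_k$ in this order. Order the ends of $Q_j$ so that the second end is labeled by a non-dummy token whenever possible. If that token is $t_i$, call it the *owner* of $Q_j$, and use the portals for $E_i$ in $I(W_{j-1})$. There are three types of paths.

- $Q_j$ is *long* if it has an owner and contains a portal. Let $w_j$ be its portal nearest to the owner. Cut $Q_j$ at $w_j$ into two *segments*, each of which *depends* on its own end of $Q_j$.
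- $Q_j$ is *short* if it has an owner and contains no portal.
- $Q_j$ is *inner* if it has no owner.

For a short or inner path, let $w_j$ be its first end. The whole path is then a single segment, which depends on both ends.

The *pattern* of $T$ records the type of every path. For each end, it also records either the index of the token labeling it or the name of an earlier segment containing it. There are at most
$$\big(3(3k+1)^2\big)^k\le(48k^2)^k$$
possible patterns.

The *needed* ends form the smallest set satisfying two rules:

1. Both ends of every short path and the first end of every inner path are needed.
2. If a needed end refers to a segment, then the ends on which that segment depends are needed.

Let $U$ be the set of indices $i\in[k]$ for which the end labeled by $t_i$ is not needed, and let $s$ be the number of short paths. Both are determined by the pattern.

**Lemma 4.3.** *The pattern of $T$ satisfies $|U|+2s\ge k/2$.*

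**Proof.** Let $\beta$ be the number of inner paths. A path has at most two labels, so at least $k/2$ paths have an owner. Thus $\beta\le k/2$.

Consider the needed ends other than the second ends of short paths. Rule 1 supplies $s+\beta$ of them. Under rule 2, each unlabeled needed end adds at most one new end. Indeed, a segment of a long path depends on one end, and the first end of a short or inner path is already needed.

Hence at most $s+\beta$ of the ends under consideration are labeled. Including the $s$ owners of short paths, at most $2s+\beta$ tokens label needed ends. So $|U|\ge k-2s-\beta\ge k/2-2s$. □

**Lemma 4.4.** *Given a pattern, we can enumerate at most $2^km^{k-|U|}g^{|U|-s}$ pairs $\big(W,(t_i)_{i\notin U}\big)$, in time equal to this bound times poly, so that the following holds. Every selection with this pattern agrees with the elements of some pair and is compatible with its tuple $W$.*

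**Proof.** We perform steps $j=1,\dots,k$, branching over guesses. At the start of step $j$ we know $W_{j-1}$, and we compute $I(W_{j-1})$. We then determine $w_j$ and the needed ends of $Q_j$.

A needed unlabeled end is computed by Lemma 4.2, since rule 2 ensures that its segment is already known. An end labeled by $t_0$ is $r$. For a needed end labeled by any other token that is not the owner, we guess the element in $m$ ways. It remains to treat the owner $t_i$, if there is one.

If $Q_j$ is short, its first end is known. The owner lies in the same component of the tree minus the portals, so there are at most $m/g$ choices.

If $Q_j$ is long and its second end is not needed, we guess only $w_j$. There are at most $g$ choices, and this case occurs at most $|U|$ times.

If $Q_j$ is long and its second end is needed, we guess the pair $(t_i,w_j)$. Either $t_i$ is located at the portal $w_j$, or $w_j$ is adjacent to the component containing $t_i$. A component has at most one adjacent portal above it, and a portal is directly below at most one component. So there are at most $m+g\cdot(m/g)=2m$ pairs.

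At the end of the step, we compute each segment of $Q_j$ whose required ends are known. By Lemma 4.1(c), it is the path in $I(W_{j-1})$ between two known nodes. A branch on which some operation is undefined is abandoned.

We guess $k-|U|$ elements in all. Of these, $s$ have at most $m/g$ choices each, and the others have at most $2m$ choices each. This gives the stated count. On the branch with correct guesses, $W_k$ is compatible with the selection by Lemma 4.1(b). □

We try every pattern with $|U|+2s\ge k/2$, and apply Lemma 3.4 to every pair produced by Lemma 4.4. Apart from polynomial factors, the time for one pattern is
$$
2^km^{k-|U|}g^{|U|-s}\cdot k!\,8^km^{49|U|/50}
=16^k\,k!\;m^{k-(|U|+2s)/150}
\le(16k)^k m^{k-k/300}.
$$
Every generated flow is feasible for a selection within the budget. By Lemmas 4.3, 4.4 and 3.4, one of them has optimal $c$-cost. Multiplying by the number of patterns proves the following theorem.

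**Theorem 4.5.** *The selection problem with $k$ blocks of $m$ elements can be solved deterministically in time $(768k^3)^k\,m^{k-k/300}\,\mathrm{poly}$.*

## 5. Algorithms for BI-MCNF

### 5.1. The general case

If $\kappa$ is below a suitable absolute constant, we try all roundings. Otherwise let $k=\lceil\kappa^{1/1000}\rceil$, and let $m$ be the largest power of two with $2km\le\kappa$.

Choose $2k$ disjoint groups of $m-1$ nodes of $K$. Index the nodes of each group by the nonzero vectors of $\mathbb F_2^{\log_2m}$. A subset of a group is a *codeword* if its indices sum to zero; this is the Hamming code. There are $2^{m-1}/m$ codewords, and every subset becomes a codeword after at most one node is added or removed.

A *base rounding* is one that meets every group in a codeword. There are $2^\kappa/m^{2k}$ of them. Every rounding arises from a base rounding by at most one change in each group. In at least $k$ groups, these changes all go in the same direction, where "no change" counts for either direction.

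We enumerate $\Delta$, the base rounding, these $k$ groups, their direction, and the changes in the other $k$ groups. The number of cases is at most
$$(\kappa+1)\cdot\frac{2^\kappa}{m^{2k}}\cdot4^k\cdot2\cdot m^k.$$

Each case is a selection problem in $N_\Delta$. If the direction is upward, a block contains one element for every node $i$ of its group that can be rounded up. That element is located at $i$ and has weight $-\{b(i)\}$, the change in $\phi$. We fill the block to size $m$ with elements of weight zero located at $r$, which represent no change. The weight budget expresses $\phi(S)\le B'-\Delta$.

If the direction is downward, we reverse all arcs and negate all supplies. Rounding a node $i$ down then adds a unit of supply, and its weight is $\{b(i)\}$.

These cases cover all roundings. By Section 2.1, the cheapest flow found solves BI-MCNF or shows that it is infeasible. By Theorem 4.5, the total time is
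$$2^\kappa\big(3072\,k^3m^{-1/300}\big)^k\,\mathrm{poly}(|V|,|A|).$$
Since $k\le2\kappa^{0.001}$ and $m\ge\kappa^{0.999}/8$, the quantity in parentheses is $O(\kappa^{-0.00033})$. It is therefore at most $1/2$ once $\kappa$ exceeds an absolute constant. This proves our main result.

**Theorem 5.1.** *BI-MCNF with finite integer capacities and rational costs, supplies and budget can be solved deterministically with*
$$2^{\kappa-\kappa^{1/1000}}\,\mathrm{poly}(|V|,|A|)$$
*arithmetic operations on numbers of polynomial length, where $\kappa$ is the number of fractional supplies.*

The factor $k^{O(k)}$ in Theorem 4.5 is what limits the saving. Replacing it by $2^{O(k)}$ would allow $m$ to be a constant and $k$ to be proportional to $\kappa$. That would give time $(2-\varepsilon)^\kappa\,\mathrm{poly}(|V|,|A|)$ for some $\varepsilon>0$, which we leave open.

### 5.2. Few distinct fractional parts

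Lemma 2.1 also allows $\kappa$ to be replaced by a smaller parameter. We use the known technique of combining a few integer variables with a totally unimodular system (see [3]).

Let $\theta_1,\dots,\theta_\tau$ be the distinct nonzero fractional parts of the supplies, and let $K_j$ be the set of nodes with fractional part $\theta_j$. Take $N_\Delta$ without its artificial arcs, with supplies $\lfloor b(i)\rfloor$. For each $j$, add a node of supply $s_j$ and join it to every node of $K_j$ by an arc of capacity one and cost zero.

Minimize the flow cost subject to
$$\Delta+\sum_{j=1}^{\tau}\theta_j\big(|K_j|-s_j\big)\le B',$$
where $\Delta,s_1,\dots,s_\tau$ are nonnegative integer variables and the flows are continuous.

Once the integer variables are fixed, this is a flow problem with integer data, so it has an integer optimum whenever it is feasible. The saturated new arcs then specify a rounding, and the displayed constraint is the second inequality of (2.1). By Lemma 2.1, the program is equivalent to BI-MCNF.

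Lenstra's algorithm [12] solves a mixed-integer program with $\tau+1$ integer variables in time $f(\tau)$ times a polynomial in its encoding length, for a computable function $f$. We obtain the following theorem.

**Theorem 5.2.** *Under the input assumptions of Theorem 5.1, BI-MCNF can be solved in time $f(\tau)\,L^{O(1)}$, where $L$ is the input length, $\tau$ is the number of distinct nonzero fractional parts of the supplies, and $f$ is a computable function.*

## References

[1] R.K. Ahuja, T.L. Magnanti, J.B. Orlin, Network Flows: Theory, Algorithms, and Applications, Prentice Hall, 1993.

[2] N. Alon, On the density of sets of vectors, Discrete Math. 46 (1983) 199–202.

[3] R. Bredereck, P. Faliszewski, R. Niedermeier, P. Skowron, N. Talmon, Mixed integer programming with convex/concave constraints: fixed-parameter tractability and applications to multicovering and voting, Theor. Comput. Sci. 814 (2020) 86–105.

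[4] P.M. Camerini, G. Galbiati, F. Maffioli, Random pseudo-polynomial algorithms for exact matroid problems, J. Algorithms 13 (1992) 258–273.

[5] M. Charikar, C. Pabbaraju, A characterization of list learnability, in: Proceedings of STOC, 2023.

[6] E. Dantsin, A. Goerdt, E.A. Hirsch, R. Kannan, J. Kleinberg, C. Papadimitriou, P. Raghavan, U. Schöning, A deterministic $(2-2/(k+1))^n$ algorithm for $k$-SAT based on local search, Theor. Comput. Sci. 289 (2002) 69–83.

[7] I. Doron-Arad, A. Kulik, H. Shachnai, Lower bounds for matroid optimization problems with a linear constraint, arXiv:2307.07773.

[8] F. Eisenbrand, L. Rohwedder, K. Węgrzycki, Sensitivity, proximity and FPT algorithms for exact matroid problems, arXiv:2404.03747.

[9] D.S. Hochbaum, A. Levin, X. Rao, Complexity, algorithms and applications of the integer network flow with fractional supplies problem, Oper. Res. Lett. 49 (2021) 559–564.

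[10] E. Horowitz, S. Sahni, Computing partitions with applications to the knapsack problem, J. ACM 21 (1974) 277–292.

[11] E. Husić, G. Loho, B. Smith, L.A. Végh, On complete classes of valuated matroids, arXiv:2107.06961.

[12] H.W. Lenstra Jr., Integer programming with a fixed number of variables, Math. Oper. Res. 8 (1983) 538–548.

[13] D. Marx, Parameterized graph separation problems, Theor. Comput. Sci. 351 (2006) 394–406.

[14] J.B. Orlin, A faster strongly polynomial minimum cost flow algorithm, Oper. Res. 41 (1993) 338–350.

[15] A. Pajor, Sous-espaces $\ell_1^n$ des espaces de Banach, Hermann, Paris, 1985.

[16] A subexponential-time algorithm for the traveling salesperson problem, preprint, arXiv:2612.27184, 2026.
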